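\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\w}{{\bm w}}
\newcommand{\g}{{\bm g}}
\newcommand{\p}{{\bm p}}
\newcommand{\q}{{\bm q}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bc}{{\bm c}}
\newcommand{\bh}{{\bm h}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bB}{{\bm B}}
\newcommand{\bC}{{\bm C}}
\newcommand{\bS}{{\bm\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
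\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Parameter-Free Non-Ergodic Extragradient Algorithm for Monotone Variational Inequalities\\ with the Optimal Rate in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone variational inequalities (VIs) are commonly solved by extragradient methods, and one would like such methods to return a point with a small residual without being told any constant of the problem. Shen and K{\i}l{\i}n\c{c}-Karzan gave a parameter-free method whose last iterate has residual $o(1/\sqrt T)$ on every solvable monotone VI in $\R^d$ with a locally Lipschitz operator. Anchoring improves this to order $1/T$, a rate that is optimal only while $T$ is at most of order $d$. In this paper, we determine the optimal rate for all $T$ and $d$. Under the same hypotheses, and with two operator evaluations per iteration, our parameter-free algorithm has residual
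\[
O\Big(\frac{LR}{\min\{T,d\}}\,e^{-cT/d}\Big).
\]
Here $R$ is the initial distance to the solution set, $L$ is the larger of a local Lipschitz constant and the inverse initial stepsize, and $c>0$ is an absolute constant. The residual thus decays geometrically on every instance, with no error bound or strong monotonicity. We prove a lower bound of the same form for all deterministic algorithms. Consequently, reaching residual $\varepsilon$ takes $\Theta(d\log(1+LR/(d\varepsilon)))$ evaluations. The guarantee concerns operator evaluations and projections: after its first $d$ iterations, the algorithm also solves auxiliary convex programs that involve neither the operator nor the feasible set.
\end{abstract}

\section{Introduction}

Convex programs, convex-concave saddle-point problems and many equilibrium problems can be written as variational inequalities (VIs) with a monotone operator. A user who has to solve one rarely knows the Lipschitz constant of the operator or the distance to a solution, and a global Lipschitz constant may not exist. This motivates \emph{parameter-free} algorithms. It is also desirable that the guarantee be \emph{non-ergodic}, so that it bounds a computable residual at an actual iterate.

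Shen and K{\i}l{\i}n\c{c}-Karzan \cite{SK} obtained both properties for constrained monotone VIs in $\R^d$. Their most general result \cite[Proposition 2]{SK} assumes only that the operator is locally Lipschitz. It states that an extragradient method with backtracking has last-iterate residual $o(1/\sqrt T)$.

How fast can the residual decay under these hypotheses? Anchored methods achieve order $1/T$, and this is usually called optimal. The matching lower bounds, however, need a dimension that grows with $T$. They say nothing about the limit $T\to\infty$ on a fixed problem in $\R^d$, which is the regime of \cite{SK}. There, cutting-plane methods converge geometrically. The standard guarantees for these methods presuppose a bounded region known to contain a solution, and they are much weaker than $1/T$ when $T$ is of order $d$.

In this paper, we settle the question for deterministic algorithms, up to absolute constant factors in the number of operator evaluations. The optimal rate is $LR\,e^{-\Theta(T/d)}/\min\{T,d\}$, and a single parameter-free algorithm attains it for all $T$ under local Lipschitz continuity.

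\subsection{Related work}

The extragradient method is due to Korpelevich \cite{Kor}, and backtracking versions go back to Khobotov \cite{Kho}. Its $O(1/\sqrt T)$ last-iterate rate with a constant stepsize was established in \cite{GPDO,GLG,COZ22}. Besides \cite{SK}, recent adaptive methods for operators without a global Lipschitz constant include \cite{OTL,CLH}.

Faster rates come from the anchoring idea of Halpern \cite{Hal}. Diakonikolas \cite{Dia} obtained a parameter-free $O(1/T)$ rate up to a logarithmic factor. The logarithm was removed in \cite{YR,LK}, and in \cite{COZ24} for constrained problems. Lee and Kim \cite{LK} also allow backtracking. An asymptotic $o(1/T)$ rate appears in \cite{BCN}. Closest to our setting is the work of Sun, Zhang and Zhao \cite{SZZ}, whose bound holds for all stepsizes passing a local test, and whose moving anchor gives $o(1/T)$ for Lipschitz operators. Rudomanov et al.\ \cite{RFGS} determine the dimension-free complexity of $(L_0,L_1)$-Lipschitz equations up to logarithms. All these rates are polynomial in $1/T$.

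A second line of work accepts a dependence on $d$ in return for geometric convergence. Cutting-plane methods for monotone VIs are analyzed in \cite{Lut,NOR}. Rodomanov and Nesterov \cite{RN} combine the subgradient and ellipsoid methods in one scheme. Huang, Khachiyan and Sikorski \cite{HKS} use the inscribed ellipsoid method of \cite{TKE} to reach fixed-point residual $\varepsilon$ for a nonexpansive map of the unit ball in $O(d\log(1/\varepsilon))$ evaluations. Anagnostides et al.\ \cite{AFSZ} obtain strictly separating cuts from an extragradient step, and so solve Lipschitz VIs on bounded sets in polynomial time under the Minty condition; see also \cite{SFJ}. For convex problems, oracle bounds valid across all dimensions are the subject of the recent preprint \cite{AllDim}.

On the side of lower bounds, order $LR/T$ cannot be improved when the dimension is at least of order $T$ \cite{YR,PR}. Bounds of order $d\log(1/\varepsilon)$ at high accuracy are classical in convex optimization \cite{NY}. See \cite{Lp} for lower bounds on fixed-point computation in $\ell_p$ norms and for the history of that question. We claim no novelty for our lower bound in these two extreme regimes.

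Table~\ref{tab:lit} summarizes the upper bounds. To our knowledge, two questions were left open. One is whether a parameter-free method can have a geometrically decaying residual under the hypotheses of \cite{SK}. The other is the order of the residual complexity between the two extreme regimes, even when all parameters are known.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{llcl}
\toprule
\textbf{Reference} & \textbf{Operator} & \textbf{Parameter-free} & \textbf{Evaluations}\\
\midrule
Shen, K{\i}l{\i}n\c{c}-Karzan \cite{SK} & locally Lipschitz & yes & $o(\varepsilon^{-2})$\\
Diakonikolas \cite{Dia} & Lipschitz & yes & $O(\kappa\log\kappa)$\\
Sun, Zhang, Zhao \cite{SZZ} & locally Lipschitz & yes & $O(\kappa)$; $o(\varepsilon^{-1})$ if Lipschitz\\
Anagnostides et al.\ \cite{AFSZ} & Lipschitz, bounded domain & no & $\mathrm{poly}(d,\log(1/\varepsilon))$\\
Huang et al.\ \cite{HKS} & cocoercive & no & $O(d\log\kappa)$\\
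\midrule
Algorithm~\ref{alg:main} & locally Lipschitz & yes & $O(d\log(1+\kappa/d))$\\
Lower bound (Section~\ref{sec:lower}) & cocoercive & -- & $\Omega(d\log(1+\kappa/d))$\\
\bottomrule
\end{tabular}
\caption{Operator evaluations needed for accuracy $\varepsilon$, where $\kappa=LR/\varepsilon$. Accuracy means the Stampacchia gap in \cite{AFSZ} and a residual elsewhere. Dependence on the initial stepsize is omitted.}
\label{tab:lit}
\end{table}

\subsection{Contribution and outline}

Let $R$ be the distance from the starting point to the nearest solution $\z_*$. Let $L$ be a Lipschitz constant of the operator on the feasible points within distance $12R$ of $\z_*$, and put $\bar L=\max\{4L,1/\eta_0\}$, where $\eta_0>0$ is an arbitrary initial stepsize. Our results are the following.

\begin{enumerate}[(i)]
\item Our main result is Proposition~\ref{prop:upper}. Algorithm~\ref{alg:main} is given neither $L$, nor $R$, nor a target accuracy. After any number $T\ge1$ of iterations, its tangent residual is at most
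\[
\frac{12\bar LR}{\min\{T,d\}}\exp\Big(-\frac{T}{2000\,d}\Big).
\]
Each iteration uses two operator evaluations and two projections, and at most $\log_2(\eta_0\bar L)$ trial steps are rejected in the whole run. The bound is $O(\bar LR/T)$ uniformly in $d$. It is also geometric, with a ratio that depends on $d$ alone.

\item For every deterministic algorithm and every $T\geq1$, there is an unconstrained instance on which the residual after $T$ evaluations is at least $LR\,4^{-T/d}/(12\min\{T,d\})$ (Proposition~\ref{prop:lower}). The complexity is therefore $\Theta(d\log(1+\kappa/d))$ (Corollary~\ref{cor:complexity}). This can be smaller by an unbounded factor than $\min\{\kappa,d\log\kappa\}$, the better of the anchored and cutting-plane bounds. At $\kappa=d\log d$, it is of order $d\log\log d$ instead of $d\log d$.

\item Two tools drive the proofs. The first is an inscribed ellipsoid rule with a second-moment penalty, which needs no bounding region and keeps its queries within distance $O(R)$ of the starting point (Lemmas~\ref{lem:bounded} and~\ref{lem:progress}). The second turns a maximum of affine functions into a cocoercive operator whose value at a point does not depend on the functions listed after the first maximizer (Lemma~\ref{lem:smoothing}).
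\end{enumerate}

Optimality here refers to operator evaluations. The first $d$ iterations cost the same as ordinary extragradient iterations, but later ones may require the approximate solution of a convex program (Remark~\ref{rem:cost}). We have not optimized the constants, and we report no experiments.

Section~\ref{sec:prelim} states the problem and the metric. Section~\ref{sec:alg} builds the algorithm from two subroutines and proves the upper bound. Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{sec:appendix} gives a closed-form variant with $O(d)$ amortized arithmetic per iteration and a slower geometric rate.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms, and $\|\cdot\|_F$ for the Frobenius norm. The closed Euclidean ball with center $\x$ and radius $r$ is $\cB(\x,r)$. The standard simplex of $\R^N$ is $\Delta_N$, and $\Proj_\cZ$ is the Euclidean projection onto $\cZ$. Logarithms are natural unless a base is shown.

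\section{Preliminaries}\label{sec:prelim}

\subsection{Variational inequalities}

Given a nonempty closed convex set $\cZ\subseteq\R^d$ and $F:\cZ\to\R^d$, we seek $\z_*\in\cZ$ with
\begin{equation}\label{eq:vi}
\ip{F(\z_*)}{\z-\z_*}\ge0\qquad\text{for all }\z\in\cZ.\tag{VI}
\end{equation}
We work under the hypotheses used in \cite[Proposition 2]{SK}.

\begin{assumption}\label{ass}
The operator $F$ is locally Lipschitz on $\cZ$ and monotone, that is, $\ip{F(\z)-F(\w)}{\z-\w}\ge0$ for all $\z,\w\in\cZ$. Problem \eqref{eq:vi} has a solution.
\end{assumption}

Assumption~\ref{ass} is in force throughout Sections~\ref{sec:prelim} and~\ref{sec:alg}. Fix a starting point $\z_0\in\cZ$ and an initial stepsize $\eta_0>0$. The solution set is closed, so we may let $\z_*$ be a solution nearest to $\z_0$. Put $R=\|\z_0-\z_*\|$. We assume $R>0$, since otherwise the first iteration returns $\z_0$ with residual zero. A locally Lipschitz map is Lipschitz on compact sets. Let $L>0$ be a Lipschitz constant of $F$ on $\cZ\cap\cB(\z_*,12R)$, and set
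\[
\bar L=\max\{4L,1/\eta_0\}.
\]
The quantities $R$, $L$ and $\bar L$ appear only in the analysis.

We use two standard existence results for a continuous operator on a nonempty closed convex set. The VI has a solution if the set is compact, and it has a unique solution if the operator is strongly monotone \cite[Corollary 2.2.5 and Theorem 2.3.3]{FP}.

\subsection{Convergence metrics}

For $\z\in\cZ$, let $\cN_\cZ(\z)$ be the normal cone of $\cZ$ at $\z$, and let $A(\z)=F(\z)+\cN_\cZ(\z)$. Then $\z$ solves \eqref{eq:vi} if and only if $\bm0\in A(\z)$. The map $A$ is monotone:
\begin{equation}\label{eq:mono}
\ip{\g-\g'}{\z-\z'}\ge0\qquad\text{for }\g\in A(\z),\ \g'\in A(\z').
\end{equation}

\begin{definition}[Tangent residual \cite{COZ22}]
For $\z\in\cZ$, let $\res(\z)=\min\{\|\g\|:\g\in A(\z)\}$.
\end{definition}

The tangent residual bounds the natural residual and, up to a diameter factor, the restricted gap \cite{COZ22}. It equals $\|F(\z)\|$ when $\cZ=\R^d$. As in \cite{SK}, we bound the norm of an explicit vector $\g\in A(\z)$ that is read off from the last projection. This norm is called the extragradient residual there, and it is at least $\res(\z)$.

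We close the section with well-known facts on Tikhonov regularization. For $\lambda>0$, let $\bu_\lambda$ be the solution of the VI on $\cZ$ with operator $\z\mapsto F(\z)+(\z-\z_0)/\lambda$. Equivalently,
\begin{equation}\label{eq:reg}
(\z_0-\bu_\lambda)/\lambda\in A(\bu_\lambda).
\end{equation}

\begin{lemma}\label{lem:reg}
\begin{enumerate}[(a)]
\item $\|\bu_\lambda-\z_0\|^2+\|\bu_\lambda-\z_*\|^2\le R^2$.
\item $\|\bu_\lambda-\z_0\|\le\|\z-\z_0\|+\lambda\|\g\|$ whenever $\z\in\cZ$ and $\g\in A(\z)$.
\item $\bu_\lambda\to\z_*$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $\z_0=\bm0$. By \eqref{eq:mono} and \eqref{eq:reg}, $\ip{\bu_\lambda+\lambda\g}{\bu_\lambda-\z}\le0$. The choice $(\z,\g)=(\z_*,\bm0)$ gives (a). In general the inequality reads $\|\bu_\lambda-\frac12(\z-\lambda\g)\|\le\frac12\|\z+\lambda\g\|$, which gives (b). By (a), the points $\bu_\lambda$ are bounded. By continuity of $F$, each of their cluster points as $\lambda\to\infty$ solves \eqref{eq:vi}, and so has norm at least $R$. By (a) again, it equals $\z_*$.
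\end{proof}

\section{Parameter-free non-ergodic algorithm}\label{sec:alg}

The algorithm accesses $F$ and $\cZ$ through one operation. Given a stepsize $\eta$ and points $\p,\y\in\R^d$, a \emph{trial} computes
\begin{equation}\label{eq:step}
\w=\Proj_\cZ(\p),\qquad \z=\Proj_\cZ(\y-\eta F(\w)),\qquad \g=F(\z)-F(\w)+\frac{\y-\z}{\eta}.
\end{equation}
The classical extragradient update is the case $\p=\y-\eta F(\y)$. The second projection gives $\y-\eta F(\w)-\z\in\cN_\cZ(\z)$, so $\g\in A(\z)$. The trial is \emph{accepted} if
\begin{equation}\label{eq:test}
\eta\|F(\z)-F(\w)\|\le\tfrac12\|\z-\w\|.
\end{equation}
Since $\z\in\cZ$, we have $\|\z-\w\|\le\|\z-\p\|$. An accepted trial therefore satisfies
\begin{equation}\label{eq:accepted}
\|\eta\g-(\y-\z)\|\le\tfrac12\|\z-\p\|.
\end{equation}

The stepsize $\eta$ is a global variable, initially $\eta_0$, and $\p,\y$ will be given by formulas involving $\eta$. To \emph{take a step} means to perform trials, halving $\eta$ and recomputing $\p,\y$ after each rejection, until one is accepted. Each accepted trial counts as one \emph{iteration}.

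\begin{lemma}\label{lem:backtrack}
As long as every trial has $\p,\y\in\cB(\z_*,8R)$, the stepsize satisfies $\eta\ge1/\bar L$, and at most $\log_2(\eta_0\bar L)$ trials are rejected in total.
\end{lemma}

\begin{proof}
Consider a trial with $\eta\le1/(2L)$. We have $\|\w-\z_*\|\le8R$. Since $\z_*=\Proj_\cZ(\z_*-\eta F(\z_*))$,
\[
\|\z-\z_*\|\le\|\y-\z_*\|+\eta L\|\w-\z_*\|\le12R.
\]
The constant $L$ thus applies to the pair $\z,\w$, and \eqref{eq:test} holds. Hence $\eta$ is halved only when it exceeds $1/(2L)$, which implies both claims.
\end{proof}

The plan is as follows. Suppose that $\lambda=Kd\eta$ with $K$ large. We show in Section~\ref{sec:anchor} that $d$ anchored steps, started within distance $O(R/K)$ of $\bu_\lambda$, reach residual $O(R/\lambda)$. We show in Section~\ref{sec:localize} that such a starting point can be found in $O(d\log K)$ steps, with no factor $d$ inside the logarithm. Section~\ref{sec:main} repeats these two phases, squaring $K$ each time. The use of regularization to obtain small residuals follows \cite{Nes}.

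\subsection{Anchored runs}\label{sec:anchor}

Algorithm~\ref{alg:anchor} is a known method. It is the fast extragradient method of \cite{LK} in the projected, variable-stepsize form of \cite{SZZ}, with a fixed anchor.

\begin{algorithm}[htbp]
\caption{Anchored run}\label{alg:anchor}
\begin{algorithmic}
\Require Anchor $\ba\in\R^d$.
\State Set $\z^0=\ba$, $\g^0=\bm0$ and $S_0=0$.
\For{$k=0,1,\dots,d-1$}
\State Take a step with $\beta=\eta/(S_k+\eta)$, \ $\y=\beta\ba+(1-\beta)\z^k$, \ $\p=\y-(1-\beta)\eta\g^k$.
\State Call the result $(\z^{k+1},\g^{k+1})$, and set $S_{k+1}=S_k+\eta$.
\EndFor
\Ensure $(\z^d,\g^d)$ and $S_d$.
\end{algorithmic}
\end{algorithm}

The potential in the next proof also comes from \cite{LK,SZZ}. We need the resulting bound relative to an arbitrary feasible point, which need not be a solution.

\begin{lemma}\label{lem:anchor}
Let $\bu\in\cZ$ and $\bv\in A(\bu)$, and put $M_k=2\|\ba-\bu\|+7S_k\|\bv\|$. After $k\ge1$ steps of Algorithm~\ref{alg:anchor},
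\[
S_k\|\g^k\|\le M_k\qquad\text{and}\qquad\|\z^k-\ba\|\le3M_k.
\]
Moreover, every trial of the run has $\p,\y\in\cB(\z_*,7\|\ba-\z_*\|)$.
\end{lemma}

\begin{proof}
Translate so that $\ba=\bm0$. Consider one accepted step, leading from $(\z,\g,S)$ to $(\z',\g',S')$ with $S'=S+\eta$. Put $\bh=(\y-\z')/\eta$. Then $\y=(S/S')\z$ and $\z'-\p=\eta((S/S')\g-\bh)$. The definition of $\bh$ and \eqref{eq:accepted} give
\begin{equation}\label{eq:anchor}
S'\z'=S\z-\eta S'\bh,\qquad\|S'\g'-S'\bh\|\le\tfrac12\|S\g-S'\bh\|.
\end{equation}
The first relation implies
\[
\frac{SS'}{\eta}(\z'-\z)=-S'(\z'+S'\bh)=-S(\z+S'\bh).
\]
The inner product of the left side with $\g'-\g$ is nonnegative. This follows from \eqref{eq:mono}, except in the first step, where $S=0$. Hence $\ip{S'\g'}{\z'+S'\bh}\le\ip{S\g}{\z+S'\bh}$. The potential $V=\frac12\|S\g\|^2+\ip{S\g}{\z}$ therefore satisfies
\[
V'-V\le\tfrac12\|S'\g'-S'\bh\|^2-\tfrac12\|S\g-S'\bh\|^2\le0.
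\]
It starts at zero, so it is never positive.

Let $m=\max_{1\le i\le k}S_i\|\g^i\|$. In each of the first $k$ steps, the second relation in \eqref{eq:anchor} gives $\|S'\bh\|\le2\|S'\g'\|+\|S\g\|\le3m$. Summing the first relation then gives $\|\z^i\|\le3m$ for $i\le k$. At an index $i$ attaining $m$, the sign of the potential and \eqref{eq:mono} yield
\[
\tfrac12m^2\le-S_i\ip{\g^i}{\z^i}\le-S_i\ip{\g^i}{\bu}+S_i\ip{\bv}{\bu-\z^i}\le m\|\bu\|+S_k\|\bv\|(\|\bu\|+3m).
\]
If $m>2\|\bu\|$, then $\|\bu\|+3m\le\frac72m$, and division by $m/2$ gives $m\le M_k$. If $m\le2\|\bu\|$, the same conclusion is immediate. This proves the two bounds.

Finally, take $(\bu,\bv)=(\z_*,\bm0)$. For any trial stepsize we have $(1-\beta)\eta=\beta S_k$, and so
\[
\max\{\|\p\|,\|\y\|\}\le(1-\beta)\|\z^k\|+\beta S_k\|\g^k\|\le6\|\z_*\|.
\]
This holds for $k=0$ too, and the last claim follows.
\end{proof}

\subsection{Localization runs}\label{sec:localize}

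We now approximate $\bu_\lambda$ by cutting planes. An inexact proximal step yields a separating hyperplane \cite{SS}, and extragradient cuts are used inside the ellipsoid method in \cite{AFSZ}. What matters for us is that the relative depth of the cut is of order $\sqrt{\eta/\lambda}$, rather than $\eta/\lambda$.

\begin{lemma}\label{lem:cut}
Let $\x\in\R^d$ and $\beta=\eta/\lambda\le1/16$. Suppose that the trial with $\p=\x$ and $\y=\beta\z_0+(1-\beta)\x$ is accepted, with result $(\z,\g)$. Put $\q=\eta\g+\beta(\z-\z_0)$. Let $\bc=\q/\|\q\|$ if $\q\ne\bm0$, and let $\bc$ be any unit vector otherwise. Then
\[
\ip{\bc}{\x-\bu_\lambda}\ge\tfrac12\sqrt\beta\,\|\x-\bu_\lambda\|.
\]
\end{lemma}

\begin{proof}
Put $s=\|\x-\z\|$ and $t=\|\z-\bu_\lambda\|$. The vector $\q-(1-\beta)(\x-\z)$ equals $\eta\g-(\y-\z)$, so by \eqref{eq:accepted} its norm is at most $s/2$. Hence $\|\q\|\le\frac32s$ and $\ip{\q}{\x-\z}\ge(\frac12-\beta)s^2\ge\frac7{16}s^2$. By \eqref{eq:mono} and \eqref{eq:reg}, $\ip{\q}{\z-\bu_\lambda}\ge\beta t^2$. Adding these inequalities and using $\sqrt\beta\le\frac14$, we get
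\[
\ip{\q}{\x-\bu_\lambda}\ge\tfrac7{16}s^2+\beta t^2\ge\tfrac3{16}s^2+\sqrt\beta\,st\ge\tfrac34\sqrt\beta\,s(s+t)\ge\tfrac12\sqrt\beta\,\|\q\|\,\|\x-\bu_\lambda\|.
\]
This proves the claim when $\q\ne\bm0$. When $\q=\bm0$, the first inequality forces $s=t=0$, so $\x=\bu_\lambda$.
\end{proof}

It remains to choose the points $\x$. The method of \cite{TKE} uses the center of the largest ellipsoid inside the current polyhedron. We have no bounding region, and we must avoid distant points, where $F$ may be arbitrarily steep. We therefore penalize a second moment of the ellipsoid.

Fix $\rho>0$. An \emph{ellipsoid} is a set $\cE=\{\x+\bB\bv:\|\bv\|\le1\}$ with $\bB$ invertible. Define
\[
D(\cE)=\rho^2+\|\x-\z_0\|^2+\|\bB\|_F^2,\qquad\Psi(\cE)=\log|\det\bB|-d\log D(\cE).
\]
These values depend only on $\x$ and $\bB\bB^\top$, and hence only on $\cE$. Note that $\sqrt{D(\cE)}$ is the Euclidean norm of the triple $(\rho,\x-\z_0,\bB)$. Since $|\det\bB|^{1/d}\le\|\bB\|_F/\sqrt d$ and $D(\cE)\ge2\rho\|\bB\|_F$, every ellipsoid satisfies
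\begin{equation}\label{eq:psi-max}
\Psi(\cE)\le-d\log(2\rho\sqrt d).
\end{equation}

\begin{definition}
For a polyhedron $\cP\subseteq\R^d$ with nonempty interior, let $\Psi_*(\cP)$ be the supremum of $\Psi(\cE)$ over ellipsoids $\cE\subseteq\cP$. An ellipsoid $\cE\subseteq\cP$ is \emph{near-maximal} in $\cP$ if $\Psi(\cE)\ge\Psi_*(\cP)-\frac1{100}$.
\end{definition}

By \eqref{eq:psi-max}, near-maximal ellipsoids exist even if $\cP$ is unbounded. The next lemma controls their location.

\begin{lemma}\label{lem:bounded}
If $\cE$ is near-maximal in $\cP$ and $\bu\in\cP$, then $D(\cE)\le\frac{25}{4}(\rho^2+\|\bu-\z_0\|^2)$.
\end{lemma}

\begin{proof}
Suppose not, and let $\cE'=\frac12(\bu+\cE)\subseteq\cP$. The triangle inequality gives $\sqrt{D(\cE')}\le\frac12(\frac25+1)\sqrt{D(\cE)}$, that is, $D(\cE')\le0.49\,D(\cE)$. Then $\Psi(\cE')-\Psi(\cE)\ge-d\log0.98>\frac1{100}$, a contradiction.
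\end{proof}

Despite the penalty, a cut through the center still decreases $\Psi_*$ by an absolute constant.

\begin{lemma}\label{lem:progress}
Let $\x$ be the center of a near-maximal ellipsoid in $\cP$. Let $\cP'$ be the intersection of $\cP$ with a closed halfspace that has $\x$ on its boundary. Then $\cP'$ has nonempty interior, and $\Psi_*(\cP')\le\Psi_*(\cP)-\frac1{100}$.
\end{lemma}

\begin{proof}
The first claim holds because $\x$ is interior to $\cP$. For the second, we use the function
\[
\chi(s)=\log\frac{1+s}{2\sqrt s}=\log\cosh\big(\tfrac12\log s\big),\qquad s>0.
\]
It is nonnegative, and it is decreasing on $(0,1]$. Convexity of $\log\cosh$ gives $2\chi(\sqrt{st})\le\chi(s)+\chi(t)$. The inequality $\cosh2\theta\le\cosh^4\theta$ gives $\chi(s^2)\le4\chi(s)$.

Let $\cE$ be the given ellipsoid, with matrix $\bB$. If the claim fails, some ellipsoid $\cE'\subseteq\cP'$, with center $\x'$ and matrix $\bB'$, is also near-maximal in $\cP$. Multiplying $\bB$ or $\bB'$ on the right by an orthogonal matrix does not change the ellipsoid. By a singular value decomposition of $\bB^{-1}\bB'$, we may thus assume that $\bB'=\bB\bS$, where $\bS=\Diag(\sigma_1,\dots,\sigma_d)$ and all $\sigma_i>0$. Write $D=D(\cE)$ and $D(\cE')=m^2D$ with $m>0$, and put
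\[
\bar\Psi=\tfrac12\big(\Psi(\cE)+\Psi(\cE')\big)=\log|\det\bB|+\tfrac12\sum_i\log\sigma_i-d\log(mD).
\]
Every ellipsoid in $\cP$ has value at most $\bar\Psi+\frac1{100}$. We apply this to two ellipsoids.

Let $\cE_1$ have center $(m\x+\x')/(1+m)$ and matrix $(m\bB+\bB')/(1+m)$. It lies in $\cP$ by convexity, and the triangle inequality gives $\sqrt{D(\cE_1)}\le2m\sqrt D/(1+m)$. Therefore
\[
\frac1{100}\ge\Psi(\cE_1)-\bar\Psi\ge\sum_i\log\frac{(m+\sigma_i)(1+m)}{4m\sqrt{\sigma_i}}=\sum_i\big[\chi(m)+\chi(\sigma_i/m)\big].
\]
In particular, $d\chi(m)\le\frac1{100}$, and $2\chi(\sqrt{\sigma_i})\le\frac1{100}$ for each $i$. Since $2\chi(1/\sqrt2)>0.029$, we conclude that
\begin{equation}\label{eq:close}
d\chi(m^2)\le\tfrac4{100}\qquad\text{and}\qquad\min_i\sigma_i\ge\tfrac12.
\end{equation}

Next put $\bv=\x'-\x$. Let $\cE_2$ have center $\frac12(\x+\x')$ and a matrix $\bB_2$ with
\[
\bB_2\bB_2^\top=\bB\bS\bB^\top+\tfrac14\bv\bv^\top.
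\]
Take any inequality $\ip{\bc}{\cdot}\le b$ defining $\cP$, and let $s$ and $s'$ be its slacks at $\x$ and $\x'$. Since $\cE,\cE'\subseteq\cP$, we have $s\ge\|\bB^\top\bc\|$ and $s'\ge\|\bS\bB^\top\bc\|$. Hence
\[
\|\bB_2^\top\bc\|^2=\ip{\bB^\top\bc}{\bS\bB^\top\bc}+\tfrac14(s-s')^2\le ss'+\tfrac14(s-s')^2=\Big(\frac{s+s'}2\Big)^2,
\]
which shows that $\cE_2\subseteq\cP$. The parallelogram law and the bound $\tr(\bB'\bB^\top)\le\frac12(\|\bB\|_F^2+\|\bB'\|_F^2)$ give
\[
D(\cE_2)\le\tfrac12(1+m^2)D=mD\,e^{\chi(m^2)}.
\]
The point $\x$ is not interior to $\cE'$, so $\|\bS^{-1}\bB^{-1}\bv\|\ge1$. By \eqref{eq:close}, $\|\bS^{-1/2}\bB^{-1}\bv\|^2\ge\frac12$. The determinant formula for a rank-one update now yields
\[
\Psi(\cE_2)-\bar\Psi\ge\tfrac12\log\Big(1+\tfrac14\|\bS^{-1/2}\bB^{-1}\bv\|^2\Big)-d\chi(m^2)\ge\tfrac12\log\tfrac98-\tfrac4{100}>\tfrac1{100},
\]
a contradiction.
\end{proof}

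Algorithm~\ref{alg:localize} combines these centers with the cuts of Lemma~\ref{lem:cut}. Where it leaves a choice open, any fixed rule may be used.

\begin{algorithm}[htbp]
\caption{Localization run}\label{alg:localize}
\begin{algorithmic}
\Require $\lambda>0$ and $\rho>0$.
\State Set $\cP_0=\R^d$ and $n=0$.
\Repeat
\State Increase $n$ by one. Let $\x_n$ be the center of a near-maximal ellipsoid in $\cP_{n-1}$.
\State Take a step with $\beta=\eta/\lambda$, \ $\p=\x_n$, \ $\y=\beta\z_0+(1-\beta)\x_n$.
\State Form the unit vector $\bc_n$ as in Lemma~\ref{lem:cut}.
\State Set $\cP_n=\{\x\in\cP_{n-1}:\ip{\bc_n}{\x_n-\x}\ge0\}$ and $K=\lambda/(d\eta)$.
\Until{$n\ge490\,d\log K$}
\State With $\gamma=1/(2\sqrt{Kd})$ and $\tau=\rho/K$, find $\ba\in\R^d$ such that
\begin{equation}\label{eq:select}
\ip{\bc_i}{\x_i-\ba}\ge\gamma\big(\|\x_i-\ba\|-\tau\big),\qquad i=1,\dots,n.
\end{equation}
\Ensure $\ba$ and $K$.
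\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:localize}
Suppose that $0<\rho\le R$, and that $\lambda\ge36\,d\eta$ when Algorithm~\ref{alg:localize} is called.
\begin{enumerate}[(a)]
\item Every trial of the run has $\p,\y\in\cB(\z_*,5R)$. The loop terminates, and \eqref{eq:select} has a solution.
\item If the returned $K$ satisfies $\|\bu_\lambda-\z_0\|\le8K\rho$, then $\|\ba-\bu_\lambda\|\le2\rho/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The stepsize never increases, so $K\ge36$ and $\beta\le1/36$ throughout. By Lemmas~\ref{lem:cut} and~\ref{lem:progress}, each $\cP_n$ contains $\bu_\lambda$ and has nonempty interior. Lemmas~\ref{lem:reg}(a) and~\ref{lem:bounded} then give $\|\x_n-\z_0\|^2\le\frac{25}2R^2<(4R)^2$. This proves the claim on $\p$ and $\y$. As in Lemma~\ref{lem:backtrack}, only finitely many trials are rejected. Hence $K$ stays bounded and the loop ends.

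From now on, $K$ and $n$ denote the final values. Every step of the run had $\beta\ge1/(Kd)$, so Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:cone}
\ip{\bc_i}{\x_i-\bu_\lambda}\ge\gamma\|\x_i-\bu_\lambda\|,\qquad i=1,\dots,n.
\end{equation}
In particular, $\bu_\lambda$ solves \eqref{eq:select}.

(b) Suppose that $\delta=\|\ba-\bu_\lambda\|>2\tau$. Put $t=\tau/\delta<\frac12$ and $\bar\bu=(1-t)\bu_\lambda+t\ba$. By \eqref{eq:select} and \eqref{eq:cone}, for every $i\le n$,
\[
\ip{\bc_i}{\x_i-\bar\bu}\ge t\gamma\big(\|\x_i-\bu_\lambda\|+\|\x_i-\ba\|-\tau\big)\ge t\gamma(\delta-\tau)\ge\frac{\gamma\tau}2.
\]
Thus $\cP_n$ contains the ball $\cE=\cB(\bar\bu,r)$ with $r=\gamma\tau/2=\rho/(4K^{3/2}\sqrt d)$. Since $\|\bar\bu-\bu_\lambda\|=\tau\le\rho$ and $dr^2\le\rho^2$,
\[
D(\cE)\le\big(2+(8K+1)^2\big)\rho^2\le65K^2\rho^2.
\]
It follows that $\Psi_*(\cP_n)\ge\Psi(\cE)\ge-d\log(260K^{7/2}\rho\sqrt d)$. Together with Lemma~\ref{lem:progress} and \eqref{eq:psi-max}, this gives
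\[
\frac n{100}\le\Psi_*(\cP_0)-\Psi_*(\cP_n)\le d\log(130K^{7/2})<4.9\,d\log K,
\]
where the last inequality uses $130<36^{7/5}$. This contradicts the stopping rule.
\end{proof}

The factors $\sqrt d$ cancel in the last display. A second moment of order $\rho^2$ limits the geometric mean of the semi-axes to order $\rho/\sqrt d$, and the cuts of Lemma~\ref{lem:cut} have relative depth of order $1/\sqrt{Kd}$.

\begin{remark}\label{rem:cost}
Both auxiliary problems in Algorithm~\ref{alg:localize} are convex, and neither involves $F$ or $\cZ$. System \eqref{eq:select} consists of second-order cone constraints, which $\bu_\lambda$ satisfies strictly. To find a near-maximal ellipsoid in $\cP_n$, take $\bB$ symmetric positive definite and substitute $(t,\bv,\bC)=(1,\x-\z_0,\bB)/\sqrt{D(\cE)}$. The problem becomes
\[
\max\Big\{\log\det\bC+d\log t:\ \rho^2t^2+\|\bv\|^2+\|\bC\|_F^2\le1,\ \ \|\bC\bc_i\|\le\ip{\bc_i}{t(\x_i-\z_0)-\bv}\ \ (i\le n)\Big\}
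\]
over $t>0$, $\bv\in\R^d$ and $\bC\succ0$. It has to be solved only to additive accuracy $1/100$.
\end{remark}

\subsection{The complete algorithm}\label{sec:main}

Algorithm~\ref{alg:main} alternates the two subroutines. Its first stage also supplies the length scale $\rho$.

\begin{algorithm}[htbp]
\caption{Parameter-free extragradient algorithm with localization}\label{alg:main}
\begin{algorithmic}
\Require Starting point $\z_0\in\cZ$ and initial stepsize $\eta_0>0$.
\State Stage $0$. Set $\eta=\eta_0$. Run Algorithm~\ref{alg:anchor} with anchor $\z_0$, reporting every pair $(\z^k,\g^k)$, $k\ge1$.
\State Set $\rho=\frac18\big(\|\z^d-\z_0\|+S_d\|\g^d\|\big)$ and $K_0=6$.
\For{stage $j=1,2,\dots$}
\State Step 1. Set $\lambda_j=K_{j-1}^2\,d\eta$. Run Algorithm~\ref{alg:localize} with $(\lambda_j,\rho)$ to obtain $(\ba_j,K_j)$.
\State Step 2. Run Algorithm~\ref{alg:anchor} with anchor $\ba_j$, and report its last pair $(\z^d,\g^d)$.
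\EndFor
\Ensure After $T$ iterations, the most recently reported pair, denoted by $(\z_T,\g_T)$.
\end{algorithmic}
\end{algorithm}

Here $T$ counts the iterations of all subroutine calls together. The point $\z_T$ is the current iterate during stage $0$, and afterwards it is the last iterate of the latest completed stage. It is not an average, and it is not selected by comparing residuals. We make no claim about the intermediate points of a later stage.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} rejects at most $\log_2(\eta_0\bar L)$ trials in total. For every $T\ge1$,
\begin{equation}\label{eq:upper}
\res(\z_T)\le\|\g_T\|\le\frac{12\bar LR}{\min\{T,d\}}\exp\Big(-\frac T{2000\,d}\Big).
\end{equation}
Moreover, $\z_T$ converges to the solution nearest to $\z_0$.
\end{proposition}

\begin{proof}
\emph{The algorithm is well defined.} By Lemma~\ref{lem:anchor}, the trials of stage $0$ have $\p,\y\in\cB(\z_*,7R)$, so this stage ends by Lemma~\ref{lem:backtrack}. Denote its output by $(\bar\z,\bar\g)$ and $\bar S$. Lemma~\ref{lem:anchor} with $(\bu,\bv)=(\z_*,\bm0)$ gives $\rho\le(6R+2R)/8=R$. Also $\rho>0$, since $\rho=0$ would mean that $\z_0$ is a solution.

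Consider a stage $j\ge1$, and assume inductively that the earlier stages have ended with $K_{j-1}\ge6$. Lemma~\ref{lem:localize}(a) applies, and $K_j\ge K_{j-1}^2\ge36$. At the end of Step~1 we have $\lambda_j=K_jd\eta\le K_j\bar S$, because the stepsize never increases. By Lemma~\ref{lem:reg}(b),
\[
\|\bu_{\lambda_j}-\z_0\|\le\|\bar\z-\z_0\|+K_j\bar S\|\bar\g\|\le8K_j\rho.
\]
Lemma~\ref{lem:localize}(b) therefore yields
\begin{equation}\label{eq:anchor-close}
\|\ba_j-\bu_{\lambda_j}\|\le2R/K_j.
\end{equation}
By Lemma~\ref{lem:reg}(a), $\|\ba_j-\z_*\|\le\frac{19}{18}R$. By Lemma~\ref{lem:anchor}, the trials of Step~2 have $\p,\y\in\cB(\z_*,8R)$, so stage $j$ ends as well. Lemma~\ref{lem:backtrack} thus applies to the whole execution. It bounds the number of rejections and gives $\eta\ge1/\bar L$ at all times.

\emph{The residual at the end of a stage.} Let $T_j$ be the iteration count and $\hat\eta_j$ the stepsize at the end of stage $j$. For $j\ge1$, the anchored run in Step~2 has $d\hat\eta_j\le S_d\le\lambda_j/K_j$. Apply Lemma~\ref{lem:anchor} to it with $\bu=\bu_{\lambda_j}$ and $\bv=(\z_0-\bu_{\lambda_j})/\lambda_j$. Since $\|\bv\|\le R/\lambda_j$, inequality \eqref{eq:anchor-close} gives $M_d\le11R/K_j$. Hence
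\begin{equation}\label{eq:stage}
\|\g_{T_j}\|\le\frac{12R}{K_jd\hat\eta_j}=\frac{12\bar LR}{d\,Q_j},\qquad\text{where }Q_j=K_j\hat\eta_j\bar L.
\end{equation}
This holds for $j=0$ too, because $\|\bar\g\|\le2R/(d\hat\eta_0)$ and $K_0=6$.

\emph{The length of the stages.} Within a localization run, $K$ never decreases, and the stopping test fails in the next-to-last iteration. Stage $i\ge1$ therefore has at most $490d\log K_i+1+d\le500d\log K_i$ iterations. The last bound also covers stage $0$. Since $\log K_i\ge2\log K_{i-1}$, summation gives $T_{j+1}\le1000\,d\log K_{j+1}$. The stepsize is always at least $1/\bar L$, so
\[
K_{j+1}\le\lambda_{j+1}\bar L/d=K_j^2\hat\eta_j\bar L\le Q_j^2.
\]
Consequently $T_{j+1}\le2000\,d\log Q_j$.

\emph{Conclusion.} Let $T\ge d=T_0$, and choose $j$ with $T_j\le T<T_{j+1}$. Then $\g_T=\g_{T_j}$ and $Q_j\ge\exp(T/(2000d))$, so \eqref{eq:stage} gives \eqref{eq:upper}. For $T<d$, Lemma~\ref{lem:anchor} gives $\|\g_T\|\le2R/S_T\le2\bar LR/T$, which implies \eqref{eq:upper}.

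Finally, Lemma~\ref{lem:anchor} and \eqref{eq:anchor-close} give $\|\z_{T_j}-\bu_{\lambda_j}\|\le35R/K_j$ for $j\ge1$. Both $K_j$ and $\lambda_j\ge K_jd/\bar L$ tend to infinity, so $\z_T\to\z_*$ by Lemma~\ref{lem:reg}(c).
\end{proof}

\section{A matching lower bound}\label{sec:lower}

In this section, $L,R>0$ are prescribed numbers, which the algorithm may know. A deterministic algorithm chooses each query $\x_t\in\R^d$ as an arbitrary function of the earlier answers $F(\x_1),\dots,F(\x_{t-1})$. The hard instances are unconstrained and \emph{$1/L$-cocoercive}, meaning that
\[
\ip{F(\x)-F(\x')}{\x-\x'}\ge\tfrac1L\|F(\x)-F(\x')\|^2\qquad\text{for all }\x,\x'.
\]
Such operators are monotone and $L$-Lipschitz.

\subsection{Cocoercive operators from ordered lists of affine functions}

Lower bounds for smooth convex problems can be obtained by smoothing a maximum of affine functions locally \cite{GN}. The functions not yet revealed must then be kept below the maximum by a positive margin. A monotone operator need not be a gradient, and we use this freedom to dispense with the margin. Hard monotone operators defined through a problem on a simplex with a skew-symmetric part also appear in \cite{RFGS}, for a dimension-free bound.

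Let $\ell_1,\dots,\ell_N$ be affine functions on $\R^n$ with gradients $\p_1,\dots,\p_N$. For $\x\in\R^n$ and $\y\in\Delta_N$, define
\[
\phi_i(\x,\y)=\ell_i(\x)+\sum_{j>i}y_j\|\p_i-\p_j\|^2.
\]
Call $\y$ an \emph{equilibrium} at $\x$ if it is supported on the indices $i$ that maximize $\phi_i(\x,\y)$. The equilibria are the solutions of the VI on $\Delta_N$ with the continuous operator $\y\mapsto-(\phi_i(\x,\y))_{i\le N}$, so at least one exists.

\begin{lemma}\label{lem:smoothing}
The vector $F(\x)=\sum_iy_i\p_i$ is the same for all equilibria $\y$ at $\x$. The resulting map $F$, called the operator of the list, has the following properties.
\begin{enumerate}[(a)]
\item $F$ is $1$-cocoercive.
\item If $N'\le N$ and $\max_{i\le N}\ell_i(\x)=\max_{i\le N'}\ell_i(\x)$, then $F(\x)$ equals the value at $\x$ of the operator of the list $\ell_1,\dots,\ell_{N'}$.
\item For all $\x,\bu\in\R^n$, we have $\ip{F(\x)}{\x-\bu}\ge\max_i\ell_i(\x)-\max_i\big(\ell_i(\bu)+\|\p_i\|^2\big)$.
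\end{enumerate}
\end{lemma}

\begin{proof}
For real numbers $t_1,\dots,t_N$, expanding the squares gives
\begin{equation}\label{eq:variance}
\sum_{i<j}t_it_j\|\p_i-\p_j\|^2=\Big(\sum_it_i\Big)\Big(\sum_it_i\|\p_i\|^2\Big)-\Big\|\sum_it_i\p_i\Big\|^2.
\end{equation}
Let $\y$ and $\y'$ be equilibria at $\x$ and $\x'$. Put $t_i=y_i-y_i'$, so that $\sum_it_i=0$. The two equilibrium conditions and \eqref{eq:variance} give
\[
0\le\sum_it_i\big(\phi_i(\x,\y)-\phi_i(\x',\y')\big)=\Big\langle\sum_it_i\p_i,\ \x-\x'\Big\rangle-\Big\|\sum_it_i\p_i\Big\|^2.
\]
The case $\x=\x'$ shows that $F$ is well defined, and the general case is (a).

For (b), extend an equilibrium of the shorter list by zeros. The values $\phi_i$ with $i\le N'$ do not change. For $j>N'$ we have $\phi_j=\ell_j(\x)\le\max_{i\le N'}\ell_i(\x)\le\max_{i\le N'}\phi_i$. The extended vector is therefore an equilibrium of the full list.

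For (c), the equilibrium condition and \eqref{eq:variance} with $t_i=y_i$ give
\[
\max_i\ell_i(\x)\le\max_i\phi_i(\x,\y)=\sum_iy_i\phi_i(\x,\y)\le\sum_iy_i\big(\ell_i(\x)+\|\p_i\|^2\big).
\]
Now substitute $\ell_i(\x)=\ell_i(\bu)+\ip{\p_i}{\x-\bu}$.
\end{proof}

\subsection{The resisting oracle}

We apply Lemma~\ref{lem:smoothing} to a version of the nested-cube construction of Nemirovski and Yudin \cite{NY}.

\begin{proposition}\label{prop:lower}
Let $1\le n\le d$, $\z_0\in\R^d$ and $L,R>0$. For every deterministic algorithm, there is a $1/L$-cocoercive operator $F:\R^d\to\R^d$ with a zero in $\cB(\z_0,R)$ on which the queries satisfy
\begin{equation}\label{eq:lower}
\|F(\x_t)\|\ge\frac{2LR}{3n}\,4^{-\lceil t/n\rceil}\qquad\text{for all }t\ge1.
\end{equation}
In particular, if the algorithm outputs a point $\hat\z$ after at most $T\ge0$ evaluations, then for some $1/L$-cocoercive operator with a zero in $\cB(\z_0,R)$,
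\begin{equation}\label{eq:lower-T}
\|F(\hat\z)\|\ge\frac{LR}{6\min\{T+1,d\}}\,4^{-\lfloor T/d\rfloor}.
\end{equation}
\end{proposition}

\begin{proof}
By translation and scaling, assume that $\z_0=\bm0$ and $L=1$. We construct $F$ on $\R^n$. It extends to $\R^d$ by ignoring the other coordinates of the argument and padding the value with zeros.

\emph{The oracle.} Put $G_k=4^{-k}R/\sqrt n$ for $k\ge0$. Let $b_1=0$, $b_{k+1}=b_k+2G_k^2$ and $\bu^0=\bm0$. Divide the queries into rounds $k=1,2,\dots$ of $n$ queries each. During round $k$, the oracle fixes the coordinates of a point $\bu^k\in\R^n$, one per query. It also maintains a list of affine functions, initially empty.

Given a query $\x$ in round $k$, the oracle chooses an index $i$ maximizing $|x_i-u_i^{k-1}|$ among the indices not yet fixed in this round. With the convention $\sign(0)=1$, it sets
\[
u_i^k=u_i^{k-1}-3G_k\sign(x_i-u_i^{k-1}).
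\]
It appends to the list the two functions $\w\mapsto b_k\pm G_k(w_i-u_i^k)$, and it answers with the value at $\x$ of the operator of the current list.

The maximum of the functions appended in round $k$ is
\[
f_k(\w)=b_k+G_k\|\w-\bu^k\|_\infty.
\]
Since $3G_k=G_{k-1}-G_k$, we have
\begin{equation}\label{eq:nested}
\|\bu^m-\bu^k\|_\infty\le G_k-G_m\qquad\text{for }0\le k\le m.
\end{equation}
Let $F_m$ be the operator of the list at the end of round $m$.

\emph{The answers are consistent.} Let $\x$ be a query of round $k$, with chosen index $i$. Every index $j$ fixed later in that round satisfies
\[
|x_j-u_j^k|\le|x_j-u_j^{k-1}|+3G_k\le|x_i-u_i^{k-1}|+3G_k=|x_i-u_i^k|.
\]
So $f_k(\x)$ is attained by a function that is in the list when $\x$ is answered. Also $\delta=\|\x-\bu^k\|_\infty\ge3G_k$, and this inequality implies
\[
f_{k+1}(\x)-f_k(\x)\le2G_k^2+\tfrac14G_k\big(\delta+\tfrac34G_k\big)-G_k\delta=\tfrac{35}{16}G_k^2-\tfrac34G_k\delta<0
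\]
as well as $\|\x-\bu^{k+1}\|_\infty\ge\frac94G_k\ge3G_{k+1}$. By induction, $f_m(\x)\le f_k(\x)$ for all $m\ge k$. By Lemma~\ref{lem:smoothing}(b), the answer given at $\x$ equals $F_m(\x)$ for every $m\ge k$.

\emph{The answers are large.} For $k<m$, \eqref{eq:nested} gives $f_k(\bu^m)+G_k^2\le b_k+2G_k^2\le b_m$. In addition, $f_m(\bu^m)+G_m^2=b_m+G_m^2$. Lemma~\ref{lem:smoothing}(c) with $\bu=\bu^m$ therefore yields
\begin{equation}\label{eq:sharp}
\ip{F_m(\x)}{\x-\bu^m}\ge G_m\big(\|\x-\bu^m\|_\infty-G_m\big)\qquad\text{for all }\x\in\R^n.
\end{equation}
A query $\x$ of round $m$ has $\|\x-\bu^m\|_\infty\ge3G_m$. By \eqref{eq:sharp} and H\"older's inequality, $\|F_m(\x)\|_1\ge\frac23G_m$. Thus
\[
\|F_m(\x)\|\ge\frac{2G_m}{3\sqrt n}=\frac{2R}{3n}\,4^{-m}.
\]

\emph{Each $F_m$ has a nearby zero.} Let $\w^m$ solve the VI with operator $F_m$ on the cube $\{\w:\|\w-\bu^m\|_\infty\le2G_m\}$. Then $\ip{F_m(\w^m)}{\w^m-\bu^m}\le0$, so \eqref{eq:sharp} gives $\|\w^m-\bu^m\|_\infty\le G_m$. Hence $\w^m$ is interior to the cube, and $F_m(\w^m)=\bm0$. By \eqref{eq:nested}, $\|\w^m\|_\infty\le G_0$, so $\|\w^m\|\le R$.

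\emph{Passing to the limit.} The operators $F_m$ are $1$-Lipschitz and bounded in norm by $G_1$. By the Arzel\`a--Ascoli theorem, there is a subsequence along which $F_m$ converges uniformly on compact sets to some $F$, and $\w^m$ converges as well. The limit $F$ is $1$-cocoercive, has a zero in $\cB(\bm0,R)$, and agrees with every answer. This proves \eqref{eq:lower}.

For \eqref{eq:lower-T}, pad the run to exactly $T$ queries, and regard $\hat\z$ as every query from number $T+1$ on. Take $n=\min\{T+1,d\}$. Then $\lceil(T+1)/n\rceil=\lfloor T/d\rfloor+1$.
\end{proof}

With $n=d$, a single operator satisfies \eqref{eq:lower} for all $t$. The order $1/d$ of the exponent in \eqref{eq:upper} therefore cannot be improved even by an asymptotic statement for each fixed instance, such as that of \cite{SK}. Combining the two propositions determines the complexity.

\begin{corollary}\label{cor:complexity}
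Consider monotone VIs in $\R^d$ with an $L$-Lipschitz operator and a solution within distance $R$ of $\z_0$. Let $N$ be the least number of evaluations with which a deterministic algorithm can guarantee tangent residual at most $\varepsilon$ on all of them. If $\kappa=LR/\varepsilon\ge12$, then
\[
\frac d{12}\log\Big(1+\frac\kappa d\Big)\le N\le2\Big\lceil10^5\,d\log\Big(1+\frac\kappa d\Big)\Big\rceil.
\]
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:main} with $\eta_0=1/(4L)$. Then $\bar L=4L$, no trial is rejected, and $T$ iterations use $2T$ evaluations. Put $s=T/d$ and $c=10^{-5}$. Treating $s\le1$ and $s\ge1$ separately, and using $48cs\le e^{48cs}$ in the second case, we find
\[
48(e^{cs}-1)\le48cs\,e^{cs}\le\min\{s,1\}\,e^{s/2000}.
\]
The right side of \eqref{eq:upper} is thus at most $LR/(d(e^{cs}-1))$, which gives the upper bound.

For the lower bound, \eqref{eq:lower-T} and $\kappa\ge12$ exclude $N=0$. With $s=N/d$, inequality \eqref{eq:lower-T} then gives $\kappa/d\le12s\,4^s\le12s\,e^{6s}\le e^{12s}-1$.
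\end{proof}

\begin{remark}
A map $H$ is nonexpansive if and only if $\x\mapsto\x-H(\x)$ is $\frac12$-cocoercive. Hence, for nonexpansive maps of $\R^d$ with a fixed point in $\cB(\z_0,R)$ and for $\varepsilon\le R/6$, the deterministic query complexity of finding $\x$ with $\|\x-H(\x)\|\le\varepsilon$ is $\Theta(d\log(1+R/(d\varepsilon)))$.
\end{remark}

\begin{remark}
Proposition~\ref{prop:lower} does not cover randomized algorithms. We do not know whether they obey the same lower bound for all $T$ and $d$.
\end{remark}

\appendix

\section{A variant with closed-form updates}\label{sec:appendix}

The convex programs of Remark~\ref{rem:cost} serve to obtain the optimal dependence on $d$. A parameter-free geometric rate is possible without them. The variant below adds radius doubling to the extragradient ellipsoid scheme of \cite{AFSZ}. Its guarantee is weaker than Proposition~\ref{prop:upper} in two ways: the exponent is smaller, and the bound concerns the best pair found.

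We use the standard fact that the smallest ellipsoid containing half of a given ellipsoid can be computed in $O(d^2)$ operations, and that the ratio of the two volumes depends only on $d$ and is at most $e^{-1/(4d)}$ \cite[Chapter 3]{GLS}.

Run the loop of Algorithm~\ref{alg:anchor} with anchor $\z_0$ indefinitely, and stop if any step produces $\g=\bm0$. After the first step, set $\rho_0=S_1\|\g^1\|$ and $\rho=r=\rho_0$, and let $\cE=\cB(\z_0,\rho)$. After every $d$-th anchored step, perform one \emph{round}:
\begin{enumerate}[1.]
\item Let $\x$ be the center of $\cE$. If $\|\x-\z_0\|>\rho$, put $\q=\x-\z_0$. Otherwise take a step with $\p=\y=\x$, put $\q=\g$, and replace $r$ by $\min\{r,\eta\|\g\|\}$.
\item Replace $\cE$ by the smallest ellipsoid containing $\{\w\in\cE:\ip{\q}{\x-\w}\ge0\}$.
\item If $\cE$ has smaller volume than a ball of radius $r/2$, double $\rho$ and reset $\cE=\cB(\z_0,\rho)$.
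\end{enumerate}
The first $T$ anchored steps and their rounds take at most $2T$ iterations. Apart from evaluations, projections and rejected trials, they use $O(dT)$ arithmetic operations and $O(d^2)$ memory.

\begin{proposition}
Suppose that Assumption~\ref{ass} holds, and let $J=\log_2(8R/\rho_0)$. The variant rejects at most $\log_2(\eta_0\bar L)$ trials. After $T\geq1$ anchored steps and their rounds, some accepted pair $(\z,\g)$ satisfies
\[
\|\g\|\le\bar LR\,\min\Big\{\frac2T,\ 12\exp\Big(-\frac T{4Jd^3}\Big)\Big\}.
\]
\end{proposition}

\begin{proof}
Consider an accepted step with $\p=\y=\x$. Squaring \eqref{eq:accepted} gives $2\eta\ip{\g}{\x-\z}\ge\eta^2\|\g\|^2$. With \eqref{eq:mono}, this yields
\[
\ip{\g}{\x-\z_*}\ge\tfrac12\eta\|\g\|^2.
\]
The first anchored step is of this kind with $\x=\z_0$, so $r\le\rho_0\le2R$ and $J\ge2$. The inequality also shows that every cut with $\q=\g$ made so far retains the ball $\cB(\z_*,r/2)$, for the current value of $r$. If $\rho\ge2R$, this ball lies in $\cB(\z_0,\rho)$, so the other cuts retain it too and $\rho$ is not doubled again. Hence $\rho<4R$ always, and $\rho$ takes at most $J$ values.

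The trials in the rounds therefore have $\p,\y\in\cB(\z_*,5R)$. The proof of Lemma~\ref{lem:anchor} does not use the length of the run, so Lemmas~\ref{lem:backtrack} and~\ref{lem:anchor} give $\eta\ge1/\bar L$, the bound on rejections, and the bound $2\bar LR/T$.

Among the $n=\lfloor T/d\rfloor$ rounds, there is a value of $\rho$ whose first $k\ge n/J-1$ rounds ended without doubling. Comparing volumes after these $k$ rounds gives $r/2\le\rho\,e^{-k/(4d^2)}$, which is also true if $k=0$. Since $r$ never increases, $n\ge T/d-1$ and $J\ge2$, its final value satisfies
\[
r\le8e^{3/8}R\exp\Big(-\frac T{4Jd^3}\Big)\le12R\exp\Big(-\frac T{4Jd^3}\Big).
\]
The pair that attains $r$ has $\|\g\|\le\bar Lr$, which completes the proof.
\end{proof}

\end{document}
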